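# A Short Proof of Length Independent PAC-Bayes Bounds for Simple RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

The backbone theorem of Mitarchuk et al. (2024) bounds the generalization gap of a Simple Recurrent Network (SRN) that tolerates perturbations of its bias, whatever the length of the data. The statement can be read in two ways, and we settle both. As printed, it fixes the network before the sample, and it follows in two lines from Hoeffding's inequality. Read as a guarantee for networks chosen after seeing the sample, it is false. It becomes true after two amendments: the bias perturbation may vary with time, and the bound includes the logarithm of the size of the input alphabet. We prove this uniform version in one page from the inequalities of Hoeffding and Markov, and show by example that neither amendment can be dropped. Stable and β-saturated SRNs satisfy the amended hypothesis with their original constants.

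## 1 INTRODUCTION

A Recurrent Neural Network (RNN) applies the same map at every step of its input, so a small change in its weights can be amplified many times. For this reason, generalization bounds for RNNs usually grow with the length of the sequences, and without further assumptions they must (Koiran and Sontag, 1998).

Contractive networks escape this dependence (Chen et al., 2020). Mitarchuk et al. (2024) went beyond contraction with their *backbone theorem* (Theorem 3.1 there), which assumes only that the hidden states move little when the bias is shifted. Their proof follows Neyshabur et al. (2018). It combines a derandomized PAC-Bayes theorem, expansions of two perturbed trajectories, a comparison of these trajectories, and a concentration inequality for Gaussian norms.

In this work, we give a direct argument. For a network fixed in advance, which is the printed statement, almost nothing is needed. The purpose of a PAC-Bayes bound, however, is to cover learned networks, so most of our attention goes to the uniform statement. That statement is false under the printed hypothesis, and what we prove for learned networks is an amended form of it.

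The proof rests on two observations. First, a network with perturbed weights is *exactly* the original network with a time-varying bias. Second, suppose we count an error only when every network in a small neighborhood makes it. Then a robust network that overfits forces all of its neighbors to overfit. This neighborhood has substantial Gaussian measure, whereas by Hoeffding's inequality the overfitting parameters have very little.

Section 2 fixes the setting, Section 3 states the bounds, and Section 4 proves them in full. Section 5 presents the counterexamples, on which no proof in Section 4 depends. Section 6 covers related work and Section 7 concludes.

## 2 PRELIMINARIES

We describe the networks, the two robustness conditions, and the classification setting.

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. We use Hoeffding's inequality (Hoeffding, 1963) in the following form. If $\widehat{\mathbb E}\ell$ is the mean of $m$ independent copies of a random variable $\ell\in[0,1]$, then
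$$\mathbb P\big[\mathbb E\ell-\widehat{\mathbb E}\ell>t\big]\le e^{-2mt^2}\qquad(t\ge0).$$

### 2.2 Simple Recurrent Networks

An input is a sequence $X=(x_1,\dots,x_T)$, of any finite length, with elements in a set $\mathcal A\subset\mathbb R^u$ of vectors of norm at most $B$. The SRN $\mathcal R_P$ with parameter vector $P=\mathbf{vec}(U,W,V,b,c)$ computes
$$h_k=\tanh(Ux_k+Wh_{k-1}+b)\in\mathbb R^d,\qquad \mathcal R_P(X)=\tanh(Vh_T+c)\in\mathbb R^o. \tag{1}$$
Thus $\|P\|$ is the Frobenius norm of the parameters. We assume $o\ge2$ and put $D=\max(d,o)$. The initial state $h_0$ is fixed. For the uniform results we take $h_0\in[-1,1]^d$, as the original proof implicitly does.

Given $e=(e_1,\dots,e_T)$ with $e_k\in\mathbb R^d$, put $\|e\|_*=\max_k\|e_k\|$ and define the *driven* states
$$h^e_0=h_0,\qquad h^e_k=\tanh(Ux_k+Wh^e_{k-1}+b+e_k).$$
When every $e_k$ equals the same vector $\varepsilon$, we write $h_k^\varepsilon$. These are the states of the *fuzzy SRN* of Mitarchuk et al.

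**Definition 2.1 (Robustness conditions).** *Let $\mathcal E,\mathcal C>0$, $\alpha\ge0$ and $0\le\tau<1$, and let $X$ be random.*

- **(H)** *For every $\varepsilon$ with $\|\varepsilon\|\le\mathcal E$, with probability at least $1-\tau$, we have $\|h_k^\varepsilon-h_k\|\le\mathcal C\|\varepsilon\|+\alpha$ for all $k\le T$.*
- **(H⁺)** *There is a set $G$ of inputs, of probability at least $1-\tau$, such that $\|h_T^e-h_T\|\le\mathcal C\|e\|_*+\alpha$ whenever $X\in G$ and $\|e\|_*\le\mathcal E$.*

*The constants are* admissible *for a margin $\gamma$ if*
$$4\|V\|\alpha<\overline\gamma:=\min\big(\gamma,\,4\mathcal E\|V\|(\mathcal C+1)\big).$$

Condition (H) with admissible constants is the hypothesis of the backbone theorem.

To measure the size of the input set, we fix a set $\Xi$ of $N$ vectors of norm at most $2B$ whose convex hull contains $\mathcal A$. For a finite alphabet we can take $\Xi=\mathcal A$, so $N=u$ for one-hot encoding. In every case we can take $N\le5^u$. Indeed, the unit sphere has a $\frac12$-net of at most $5^u$ points (Vershynin, 2018, Corollary 4.2.13). Every unit vector has inner product at least $\frac12$ with some net point, so the convex hull of the net, scaled by $2B$, contains the ball of radius $B$.

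### 2.3 Supervised Classification Setting

The sample consists of $m$ independent draws from a distribution $\mathcal D$ of pairs $(X,y)$, with $y\in\{1,\dots,o\}$. The margin of $\mathcal R_P$ on an example is
$$M_P(X,y)=\mathcal R_P(X)[y]-\max_{i\ne y}\mathcal R_P(X)[i].$$
We let $L_\gamma(\mathcal R_P)$ be the probability that $M_P\le\gamma$, and $\widehat L_\gamma(\mathcal R_P)$ the frequency of this event in the sample. If $\gamma\ge2$, then $\widehat L_\gamma=1$ and all the bounds below are trivial. We therefore assume $0\le\gamma<2$.

## 3 MAIN RESULTS

### 3.1 The Backbone Theorem as Printed

The conclusion of the backbone theorem is
$$L_0(\mathcal R_P)-\widehat L_\gamma(\mathcal R_P)\le\tau+\tilde{\mathcal O}\left(\frac{D\,\mathcal C B\|V\|\|P\|+\ln\frac1\delta}{(\overline\gamma-\alpha\|V\|)\sqrt m}\right). \tag{2}$$
It abbreviates the explicit inequality that ends the original proof, which can be written as
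$$L_0(\mathcal R_P)-\widehat L_\gamma(\mathcal R_P)\le\tau+\sqrt{\frac{c_0D\,(B^2+d+1)\|P\|^2/r_0^2+16\ln\frac{6m}\delta}{m-1}}, \tag{3}$$
where
$$r_0=\frac{\overline\gamma-\alpha\|V\|}{4\|V\|(\mathcal C+1)},\qquad c_0=64\ln4\left(\frac{1-12\ln2}{1-\sqrt{4\ln2}}\right)^2>10^4 .$$

**Theorem 3.1 (Backbone theorem).** *Let $\mathcal R_P$ be a fixed SRN satisfying (H) with admissible constants, and let $0<\delta<1$. With probability at least $1-\delta$ over the sample, (3) holds, and hence so does (2).*

### 3.2 The Backbone Theorem for Learned SRNs

In the next result, the network and its robustness constants may depend on the sample.

**Theorem 3.2 (Uniform backbone theorem).** *Fix $\gamma$ and $0<\delta<1$. With probability at least $1-\delta$, the following holds simultaneously for every SRN $\mathcal R_P$, all constants with which it satisfies (H⁺), and every $r$ such that $0<r\le\min(\mathcal E,1)$ and $\|V\|(\mathcal Cr+\alpha)+r\le\gamma/2$:*
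$$L_0(\mathcal R_P)-\widehat L_\gamma(\mathcal R_P)\le\tau+\sqrt{\frac{32\,(2D+\ln N)(4B^2+d+1)\|P\|^2/r^2+\ln\frac{32}{r^2\delta}}{m}} . \tag{4}$$

To compare this with (3), we take $\|V\|\ge1$. The original proof makes the same assumption when it bounds $\|V\|\mathcal C+1$ by $\|V\|(\mathcal C+1)$.

**Corollary 3.3.** *On the event of Theorem 3.2, every SRN with $\|V\|\ge1$ that satisfies (H⁺) with admissible constants obeys (3) with $c_0D$ replaced by $129(2D+\ln N)$. In particular, it obeys (3) itself if $\ln N\le70D$.*

The original inequality is thus recovered for alphabets of up to $e^{70D}$ letters, and for arbitrary bounded inputs of dimension $u\le43D$. For larger finite alphabets, the only loss is a factor logarithmic in their size.

### 3.3 Stable and β-saturated SRNs

An SRN is *stable* if $\|W\|<1$. It is *β-saturated* on a set of inputs if, on those inputs, all coordinates of $h_1,\dots,h_T$ exceed $\beta$ in absolute value. For these two classes, passing from (H) to (H⁺) costs nothing: the constants below are those of Theorems 3.2 and 3.3 of Mitarchuk et al.

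**Theorem 3.4.**

*(a) A stable SRN satisfies (H⁺) with $\mathcal C=(1-\|W\|)^{-1}$, $\alpha=\tau=0$, and any $\mathcal E$.*

*(b) Let $\mathcal R_P$ be β-saturated on a set of probability at least $1-\tau$, with $\|W\|\ge1$, $z=\sqrt{1-1/\|W\|}$ and $\eta=\beta-z>0$. For $0<t<1$, put*
$$\Delta=\tanh'\Big(\tanh^{-1}z+\frac{t\eta}{1-z^2}\Big),\qquad\nabla=\frac{(1-t)\eta}{1-z^2}.$$
*Then (H⁺) holds with $\mathcal C=(1-\Delta\|W\|)^{-1}$, $\alpha=0$ and $\mathcal E=\nabla/\mathcal C$.*

## 4 PROOFS

### 4.1 The Backbone Theorem as Printed

*Proof of Theorem 3.1.* Apply Hoeffding's inequality to $\ell=\mathbf 1\{M_P\le0\}$. With probability at least $1-\delta$,
$$L_0-\widehat L_\gamma\le L_0-\widehat L_0\le\sqrt{\ln(1/\delta)/(2m)},$$
which is smaller than the right side of (3). □

Condition (H) was not used. Robustness matters only once the network depends on the sample.

### 4.2 The Uniform Backbone Theorem

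*Proof of Theorem 3.2.* For a parameter vector $\vartheta=\mathbf{vec}(\vartheta_U,\vartheta_W,\vartheta_V,\vartheta_b,\vartheta_c)$, define the seminorm
$$|\vartheta|=\max_{x\in\Xi,\ h\in\{-1,1\}^d}\big\|\big(\vartheta_Ux+\vartheta_Wh+\vartheta_b,\ \ \vartheta_Vh+\vartheta_c\big)\big\|. \tag{5}$$
By convexity, the norm in (5) is at most $|\vartheta|$ for all $x\in\mathcal A$ and $h\in[-1,1]^d$. For integers $j\ge1$, put
$$\omega^2=4(4B^2+d+1)(2D+\ln N),\qquad K_j=\Big\{\vartheta:|\vartheta|\le\frac1{2j}\Big\},\qquad\pi_j=\mathcal N\Big(0,\frac{I}{4j^2\omega^2}\Big).$$

**Step 1: a change of weights is a time-varying bias.** Let $P$ and $r$ be as in the theorem, and let $G$ be the set given by (H⁺). We claim that
$$M_{P+\vartheta}(X,y)\le M_P(X,y)+\gamma\qquad\text{if }X\in G\text{ and }|\vartheta|\le r. \tag{6}$$
Let $h'_k$ be the states of $\mathcal R_{P+\vartheta}$ on $X$, and set $e_k=\vartheta_Ux_k+\vartheta_Wh'_{k-1}+\vartheta_b$. Then $h'_k=h_k^e$ for all $k$ by (1), and $\|e\|_*\le r\le\mathcal E$. Since $\tanh$ is 1-Lipschitz,
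$$\|\mathcal R_{P+\vartheta}(X)-\mathcal R_P(X)\|\le\|V\|\|h^e_T-h_T\|+\|\vartheta_Vh'_T+\vartheta_c\|\le\|V\|(\mathcal Cr+\alpha)+r\le\gamma/2.$$
Each output moves by at most $\gamma/2$, which gives (6).

**Step 2: neighborhoods have large prior mass.** We claim that, for every $P$ and $j$,
$$\pi_j(P+K_j)\ge\tfrac12e^{-2j^2\omega^2\|P\|^2}. \tag{7}$$
Let $\vartheta$ be standard Gaussian. Each of the $N2^d$ vectors $Y$ in (5) has $d+o\le2D$ independent centered Gaussian coordinates, of variance at most $\kappa^2=4B^2+d+1$. A standard normal $g$ satisfies $\mathbb Ee^{g^2/4}=\sqrt2$, so $\mathbb Ee^{\|Y\|^2/(4\kappa^2)}\le2^D$. By Markov's inequality and a union bound,
$$\mathbb P\big[|\vartheta|>\omega\big]\le N4^De^{-\omega^2/(4\kappa^2)}=(4/e^2)^D\le\tfrac12 .$$
After rescaling, this says that $\pi_j(K_j)\ge\frac12$. Translating the density and using $K_j=-K_j$, we get
$$\pi_j(P+K_j)=e^{-2j^2\omega^2\|P\|^2}\int_{K_j}\cosh\big(4j^2\omega^2\langle P,\vartheta\rangle\big)\,d\pi_j(\vartheta).$$
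Since $\cosh\ge1$, (7) follows.

**Step 3: few parameters overfit.** For a parameter vector $Q$, define
$$\ell_{j,Q}(X,y)=\mathbf 1\big\{M_{Q+\vartheta}(X,y)\le\gamma\ \text{ for all }\vartheta\in K_j\big\},\qquad\varphi_j(Q)=\max\big(0,\ \mathbb E\ell_{j,Q}-\widehat{\mathbb E}\ell_{j,Q}\big).$$
For each length and label, the condition in braces is closed in $(Q,X)$, so these functions are measurable. For fixed $j$ and $Q$, Hoeffding's inequality gives $\mathbb P[e^{m\varphi_j(Q)^2}>s]\le s^{-2}$ for $s\ge1$. Hence $\mathbb Ee^{m\varphi_j(Q)^2}\le1+\int_1^\infty s^{-2}ds=2$. As $\sum_j1/(2j^2)\le1$, Fubini's theorem and Markov's inequality show that, with probability at least $1-\delta$,
$$\sum_{j\ge1}\frac1{2j^2}\int e^{m\varphi_j(Q)^2}\,d\pi_j(Q)\le\frac2\delta. \tag{8}$$
This event refers to no particular network.

**Step 4: if $P$ overfits, so do its neighbors.** Assume (8), and let $P$ and $r$ be as in the theorem. Put $\Gamma=L_0(\mathcal R_P)-\widehat L_\gamma(\mathcal R_P)-\tau$, which we may assume positive, and $j=\lceil1/r\rceil\le2/r$. For every $Q\in P+K_j$,
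$$\mathbf 1\{M_P(X,y)\le0,\ X\in G\}\ \le\ \ell_{j,Q}(X,y)\ \le\ \mathbf 1\{M_P(X,y)\le\gamma\}. \tag{9}$$
The right inequality holds because $P\in Q+K_j$. The left one follows from (6), because every point of $Q+K_j$ is within $1/j\le r$ of $P$ in the seminorm.

Take the expectation of the left inequality and the sample mean of the right one. This gives $\varphi_j(Q)\ge\Gamma$ on all of $P+K_j$. Then (7) and (8) yield
$$\frac1{4j^2}\,e^{-2j^2\omega^2\|P\|^2}\,e^{m\Gamma^2}\le\frac2\delta .$$
Taking logarithms and using $j\le2/r$ gives (4). □

*Proof of Corollary 3.3.* Admissibility gives $0<r_0\le\mathcal E$. Since $\|V\|\ge1$, we also have $r_0\le\gamma/4<1$ and
$$\|V\|(\mathcal Cr_0+\alpha)+r_0\le\|V\|(\mathcal C+1)r_0+\alpha\|V\|\le\overline\gamma/4+\overline\gamma/4\le\gamma/2 .$$
So (4) holds with $r=r_0$. Now use $4B^2+d+1\le4(B^2+d+1)$, $\ln(1/r_0^2)\le\|P\|^2/r_0^2$ (valid since $\|P\|\ge\|V\|\ge1$), and $\ln(32/\delta)\le16\ln(6m/\delta)$. For the last assertion, $129\cdot72<c_0$. □

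### 4.3 Stable and β-saturated SRNs

*Proof of Theorem 3.4.* In case (b), we have $\Delta<1-z^2=1/\|W\|$. By convexity of $\tanh^{-1}$ on $[0,1)$, on a saturated input every coordinate of an unperturbed pre-activation has absolute value at least
$$\tanh^{-1}\beta\ge\tanh^{-1}z+\frac{\eta}{1-z^2}.$$
Hence $\tanh'\le\Delta$ within distance $\nabla$ of that coordinate. In case (a), the same is true with $\Delta=1$ and $\nabla=\infty$.

Let $\|e\|_*\le\mathcal E$. We show by induction that $\|h^e_k-h_k\|\le\Delta\mathcal C\|e\|_*$, which suffices since $\Delta\le1$. This is clear for $k=0$. If it holds at time $k-1$, the pre-activations at time $k$ differ in norm by at most
$$(\|W\|\Delta\mathcal C+1)\|e\|_*=\mathcal C\|e\|_*\le\nabla.$$
Applying $\tanh$ multiplies this difference by at most $\Delta$. □

## 5 LIMITS OF THE UNIFORM STATEMENT

Theorem 3.2 departs from the printed statement by assuming (H⁺) and by including $\ln N$. Neither change can be dropped, even if the other is kept. The constructions are in the appendices.

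Say that a family of SRNs *memorizes $m$ examples* of $\mathcal D$ if, for every sample of size $m$, some member has $\widehat L_1=0$ and $L_0\ge\frac12$.

**Proposition 5.1 (Constant perturbations are not enough).** *For every $m$, there are a distribution and a family of SRNs that memorizes $m$ of its examples, with $u=5$, $d=1004$, $o=2$, $B=9$, $\|V\|=\sqrt{0.002}$, and $\|P\|$ bounded by an absolute constant. Every member satisfies (H), for every $\tau$, with $\mathcal E=0.1$, $\mathcal C=100$ and $\alpha=5$.*

**Proposition 5.2 (The alphabet matters).** *For every $m$, there are a distribution over sequences from an alphabet of $4^m$ letters and a family of SRNs that memorizes $m$ of its examples, with $d=1$, $o=2$, $B=1$, $\|V\|=\sqrt2$ and $\|P\|\le24$. Every member satisfies (H) and (H⁺), for every $\tau$, with $\mathcal E=\mathcal C=1$ and $\alpha=0.01$.*

In both cases the constants are admissible for $\gamma=1$. With $\tau=\frac14$, the right sides of (2) and (3) tend to $\frac14$ as $m\to\infty$, while the gap of the learned network stays at least $\frac12$. In Proposition 5.2, $\ln N$ is proportional to $m$, which matches the term $(\ln N)/m$ in (4).

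The two examples correspond to two steps of the original argument. Its Lemma C.12 passes from a constant perturbation to a varying one. Its Lemma C.3 controls the noise on one input vector, where a supremum over all of them is needed.

**Remark 5.3 (Desynchronised saturation).** We do not recover Theorem 3.4 of Mitarchuk et al., in which each coordinate saturates once per window of length $F$, because its perturbation estimate fails. Take $U=0$, $b=0$, $W=\begin{pmatrix}0&2\\2&0\end{pmatrix}$ and $h_0=(1,0)$. At each step one coordinate is $0$ and the other exceeds $0.95$, and the two alternate. The hypotheses of that theorem hold with $F=2$ and $\beta=0.95>\sqrt{7/8}$, and it would bound the deviation by $0.04$ for all small enough bias perturbations. But under the perturbation $(\epsilon,\epsilon)$, for any $\epsilon>0$, the zero value evolves by $a\mapsto\tanh(2a+\epsilon)$ and eventually exceeds $0.95$.

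## 6 DISCUSSION AND RELATED WORKS

The only earlier argument for the backbone theorem that we know of is the original one. It uses ten auxiliary statements (2.8, C.1–C.4, C.6, C.12 and C.18–C.20 in that paper). These rely in turn on McAllester's theorem, a Kullback–Leibler estimate for a truncated posterior, Gaussian norm concentration, and an inequality for the Gamma function. In Section 4.2, one identity replaces the trajectory expansions and their comparison, and (9) replaces the derandomization. No posterior or divergence appears. The sum over $j$ also lets the prior variance depend on the learned network.

Part of the original idea that a constant bias perturbation suffices does survive. If $U$ and $W$ are fixed and only $(V,b,c)$ is learned, we can put the prior on those coordinates alone. The sequence $e_k=\vartheta_b$ in Step 1 is then constant, so (H⁺) is needed only for constant $e$.

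Concerning limitations, we do not claim that (H⁺) is the weakest possible repair. Nor do we claim that $\ln N$ is needed for stable SRNs, since the networks of Proposition 5.2 are not stable.

Each step of our proof has a precedent. Rewriting a change of weights as a perturbation of the intermediate states is the device behind the all-layer margin of Wei and Ma (2020), the closest work in technique. The translation inequality in Step 2 is the one used in the Gaussian proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3). Step 3 is the usual opening of a PAC-Bayes proof (McAllester, 2003), and bounds in terms of the prior mass of a set appear in McAllester (1999). The loss $\ell_{j,Q}$ is a lower bracket in the sense of empirical process theory (van der Vaart and Wellner, 1996). Here it removes any need for robustness on the training examples, which the derandomization of Nagarajan and Kolter (2019) has to account for. Biggs and Guedj (2022) relate derandomization to covering, and show that controlling all inputs at once has a dimension-dependent cost even for linear classifiers.

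On the negative side, Koiran and Sontag (1998) and Fathollah Pour and Ashtiani (2023) prove lower bounds that grow with the length, for networks with no robustness assumption. Proposition 5.1 shows that unbounded capacity persists under (H). It uses high-gain neurons as gates and memory cells, as in Omlin and Giles (1996). Proposition 5.2 has the network compute a disjunction over its inputs, as in multi-instance learning (Sabato and Tishby, 2012).

## 7 CONCLUSION

For a fixed network, the backbone theorem is a consequence of Hoeffding's inequality. For learned networks it requires two amendments, after which it has a one-page proof and still applies to stable and β-saturated SRNs. It would be useful to find a condition of partial saturation that implies (H⁺). By Remark 5.3, such a condition must prevent noise from being relayed between unsaturated coordinates.

## APPENDICES

Both constructions follow the same plan. Let $n=2m$. We build inputs $X_1,\dots,X_n$ and a network $P_S$ for each $S\subset\{1,\dots,n\}$, such that
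$$M_{P_S}(X_i,1)>1\ \text{ if }i\in S,\qquad M_{P_S}(X_i,1)<0\ \text{ if }i\notin S. \tag{10}$$
Let $\mathcal D$ be uniform on the pairs $(X_i,1)$. If $S$ is the set of indices seen in the sample, then $P_S$ has $\widehat L_1=0$ and $L_0\ge\frac12$. So the family memorizes $m$ examples.

### A PROOF OF PROPOSITION 5.1

One weight encodes $S$. The input tests every candidate value of this weight on the same neuron, with a slowly decreasing drive. The correct candidate is the last to make the neuron fire, and a constant bias cannot change that order.

**The networks.** Choose distinct numbers $w_S\in[0,1]$, and $0<\zeta\le\frac12$ such that $(w_S-w_{S'})^2\ge2\zeta$ for $S\ne S'$. The network $P_S$ has neurons $a,p,q,g$ and 1000 copies of a neuron $f$, all initialized at $-1$:
$$\begin{aligned}
a_k&=\tanh\big(2a_{k-1}+w_Sx_k[1]+x_k[2]\big),\\
p_k&=\tanh\big(20(a_{k-1}+x_k[3])\big),&q_k&=\tanh\big(20(a_{k-1}+x_k[4])\big),\\
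g_k&=\tanh\big(20(g_{k-1}+p_{k-1}-q_{k-1})\big),&f_k&=\tanh\big(20(g_{k-1}+x_k[5])\big).
\end{aligned}$$
The output is $(\tanh\bar f_T,-\tanh\bar f_T)$, where $\bar f_T$ is the mean of the copies. Thus $\|V\|=\sqrt{0.002}$, and $\|P_S\|$ is bounded by an absolute constant.

**A sharp threshold.** On $(-1,\frac12]$, the function $\tanh^{-1}a-2a$ attains its maximum $\theta\approx0.53$ at $a_*=-1/\sqrt2$. Consider the iteration $a\mapsto\tanh(2a+v)$, started in $[-1,a_*]$.

1. If $v\le\theta$, the iterates stay at most $a_*$, since $\tanh(2a_*+\theta)=a_*$.
2. If $v\ge\theta+\zeta$, the iterate exceeds $\frac12$ after $L$ steps, for some $L$ depending only on $\zeta$. Indeed, $\tanh^{-1}a\ge-2$ after one step, and it then grows by at least $\zeta$ per step while $a\le\frac12$. Once above $\frac12$, the iterates remain there.

**The inputs.** Unless stated otherwise, the coordinates of an input vector are those of $(0,-4,-2,-2,-2)$. The sequence $X_i$ consists of rounds $s=2,\,2-\zeta,\,2-2\zeta,\dots$, ending with the first value $s\le-2$. Each round contains one trial for each $S'\subset\{1,\dots,n\}$. A trial has:

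- $L$ steps with $x[1]=2w_{S'}$ and $x[2]=s-w_{S'}^2$;
- then one reading step, with $x[3]=0$ if $i\in S'$, and $x[4]=0$ otherwise.

After the last round comes one final step with $x[5]=0$. All coordinates lie in $[-4,4]$, so $B=9$ is valid.

**The run.** Apply any constant perturbation with $\|\varepsilon\|\le0.1$, and let $\varepsilon_a$ be its component on $a$. Each trial starts with $a\le a_*$, because $a_0=-1$ and a reading step leaves $a\le\tanh(-1.9)$. During the first $L$ steps of trial $S'$ in round $s$, the neuron $a$ follows the iteration above with
$$v=v_s-(w_S-w_{S'})^2,\qquad v_s=s+w_S^2+\varepsilon_a .$$
We have $v_s\ge\theta+\zeta$ in the first round and $v_s<\theta$ in the last. Let $s_*$ be the last round with $v_s\ge\theta+\zeta$, so that $v_{s_*}<\theta+2\zeta$. From round $s_*$ on, every trial $S'\ne S$ has $v<\theta$, and its reading step sees $a\le a_*$. The reading step of trial $S$ in round $s_*$ sees $a>\frac12$.

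Suppose $i\in S$. Then $q\le-0.9$ at all times from round $s_*$ on, and $p\ge0.9$ at the reading step of trial $S$ in that round. At that time $g+p-q\ge0.8$, so $g\ge0.9$ at the next step. From then on, $g\ge0.9$ and $q\le-0.9$ keep $g+p-q\ge0.8$, so $g\ge0.9$ until the end. If $i\notin S$, the symmetric argument gives $g\le-0.9$ until the end.

It follows that every copy of $f$ is within $10^{-3}$ of $-1$ before the final step. At the final step it is within $10^{-3}$ of $+1$ if $i\in S$, and of $-1$ otherwise. Taking $\varepsilon=0$ gives (10). The description of $f$ does not depend on $\varepsilon$, and each of the four other neurons moves by at most $2$. Therefore, for every $X_i$ and every $k$,
$$\|h_k^\varepsilon-h_k\|^2\le4\cdot2^2+1000\cdot10^{-6}<5^2,$$
which is (H). □

### B PROOF OF PROPOSITION 5.2

Let $u=12n$. There are unit vectors $w_S\in\mathbb R^u$, one for each $S\subset\{1,\dots,n\}$, with $\langle w_S,w_{S'}\rangle\le\frac12$ for $S\ne S'$. To see this, draw them independently and uniformly from $\{\pm u^{-1/2}\}^u$. By Hoeffding's inequality a given pair fails with probability at most $e^{-u/8}$, and $4^ne^{-3n/2}<1$.

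These $2^n=4^m$ vectors form the alphabet. The sequence $X_i$ lists all $w_{S'}$ with $i\in S'$. The network $P_S$ is
$$h_0=-1,\qquad h_k=\tanh\big(16\langle w_S,x_k\rangle+16h_{k-1}+4\big),\qquad V=(1,-1)^\top,\quad c=0,$$
so $\|P_S\|^2=530<24^2$. Drive it by any $e$ with $\|e\|_*\le1$. The pre-activation at time $k$ is:

- at most $-2.84$ if $h^e_{k-1}\le-0.99$ and $x_k\ne w_S$;
- at least $3$ if $x_k=w_S$;
- at least $2.84$ if $h^e_{k-1}\ge0.99$.

Since $\tanh(2.84)>0.99$, the state lies in $[-1,-0.99]$ until $w_S$ is read, and in $[0.99,1]$ from then on. This holds for every such $e$, so $|h_k^e-h_k|\le0.01$ for all $k$, which gives (H) and (H⁺). Finally, $w_S$ occurs in $X_i$ exactly when $i\in S$, and the margin is $2\tanh h_T$. This gives (10). □
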